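# Playing the Matching-Shoulders Lob-Pass Game with Optimal Regret to Within an Additive Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Kilian, Lang and Pearlmutter (1994) showed that the matching-shoulders lob-pass game can be played with $O(\log T)$ regret, and this order is known to be optimal. We determine the optimal regret up to an additive constant. It is $\kappa(\log T+\log\log T)$, where $\kappa$ is an explicit function of the opponent. A greedy least-squares player attains this bound against every opponent with nonzero slopes, without knowing the horizon or any bounds on the opponent. Averaged over any set of opponents of positive volume, no player can improve either term. With $K$ shots the answer is $\kappa((K-1)\log T+\log\log T)$.

## 1 Background

In the lob-pass game of Abe and Takeuchi (1993), a player repeatedly chooses between two tennis shots. The chance of scoring with a shot falls linearly with the fraction of past plays on which it was used. The *shoulders match* if both shots would be equally good when unused. We allow any number $K\ge2$ of shots; the original game is $K=2$.

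Let $N_t$ be the vector of shot counts after $t$ plays, let $r_t=N_t/t$, and let $r_0=0$. On play $t$ the player chooses a shot $I_t$ and observes a score $y_t\in\{0,1\}$ with conditional mean
$$p_t=s-a_{I_t}r_{t-1,I_t}.$$
The opponent $(s,a_1,\dots,a_K)$ is unknown and satisfies $0<a_i\le s\le1$. Put
$$h=\Big(\sum_i\frac1{a_i}\Big)^{-1},\qquad r_i^*=\frac h{a_i},\qquad w=s-h,\qquad \sigma^2=w(1-w),\qquad \kappa=\frac{\sigma^2}{2h}.$$
At the optimal rate vector $r^*$, every shot scores with probability $w$. We measure departures from it by
$$e_t=r_t-r^*,\qquad Q(r)=\sum_i a_i(r_i-r_i^*)^2.$$

Let $\Gamma_T$ be the amount by which $\sum_{t\le T}p_t$ falls short of its maximum over all sequences of shots. The regret $R_T=\mathbb E\,\Gamma_T$ is the expected loss relative to the best player who knows the opponent. Comparing instead with the stationary score $wT$ subtracts $\frac12(K-1)h\log T+O(1)$ from every player's regret (Lemma 5.1), so our results settle that version too.

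For two shots, Abe and Takeuchi obtained regret $O(\sqrt T)$. Kilian, Lang and Pearlmutter (1994, Theorem 3.1) used noisy binary search to obtain $O(\log T)$ with probability tending to one, given bounds on the slopes and on $r^*$. They also reported, without a proof, that greedy least squares has logarithmic regret with very good constants. Takeuchi, Abe and Amari (2000) give expected-regret bounds ranging from $O(\log T)$ to $O(T^{5/7})$ under various assumptions and restrictions, and an $\Omega(\log T)$ lower bound. Hiraoka and Amari (1998) reach $O(\log T)$ in a nonparametric version.

There is related work in adaptive control. Lai and Robbins (1979, 1982) found the leading constant in the logarithmic cost of seeking the root of an unknown regression function, and $\kappa$ is its analogue here. Liu (2026) proves an almost-sure logarithm law for least-squares regulators with unknown gain. His analysis shares a feature of ours: in one parameter direction, information grows only logarithmically.

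We show that the optimal regret is $\kappa\mathcal L(T)+O(1)$, where
$$\mathcal L(T)=(K-1)\log T+\log\log T.$$
As far as we know, the optimal leading constant for this game, the second term, and the lower bound matching both are new.

Throughout, $|\cdot|$ is the Euclidean norm and $\|v\|_A^2=v^\top Av$. The letters $C$ and $c$ denote positive constants that may change from line to line.

## 2 A Sharp Lower Bound

A player who stays exactly at $r^*$ sees coin flips of bias $w$ and learns nothing else. All further information must be paid for with regret, and Lemma 5.2 shows that the price is at least $2\kappa$ per nat. A good player locates $r^*$ to within about $T^{-1/2}$, which takes $\frac{K-1}2\log T$ nats. Its errors along the way also reveal the scale $h$ to within $(\log T)^{-1/2}$ (Lemma 5.3). This adds $\frac12\log\log T$ nats, at the same price. The passage from estimation accuracy to information follows Rissanen (1984).

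**Theorem 2.1** *Let $\pi$ be a prior with bounded density and compact support in the open set $\{0<a_i<s<1\text{ for all }i\}$. There is a constant $C$, depending only on $K$ and $\pi$, such that for every $T\ge3$ and every player, even one who knows $T$ and $\pi$,*
$$\int\frac{R_T}{\kappa}\,d\pi\ \ge\ \mathcal L(T)-C.$$
*Consequently, every player has $\limsup_{T}\,(R_T-\kappa\mathcal L(T))>-\infty$ against Lebesgue-almost every opponent.*

**Proof.** By conditioning on the player's random bits, we may take it to be deterministic. We may also assume that $T$ is large and that the integral is at most $K\log T$. Expectations in this proof include the draw of the opponent.

Use the coordinates $\theta=(w,h,r_1^*,\dots,r_{K-1}^*)$, in which $\pi$ still has bounded density. Put
$$\mathbf y=(y_1,\dots,y_T),\qquad \mathcal I=I(h,r^*;\mathbf y\mid w),\qquad g_t=\frac{Q(r_t)}{2\kappa},\qquad v=T\,\mathbb Eg_T,$$
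where $\mathcal I$ is a conditional mutual information. Lemmas 5.1 and 5.2 give
$$\int\frac{R_T}\kappa\,d\pi\ \ge\ 2\mathcal I+\frac v2-C.\tag{1}$$
In particular $\mathbb E|e_T|^2\le Cv/T\le C(\log T)/T$, so Lemma 5.3 applies.

Write $\mathrm{Ent}$ for differential entropy. Since the density is bounded and $0<w<1$, we have $\mathrm{Ent}(h,r^*\mid w)\ge-C$. Gaussians maximize entropy for a given second moment. Using the estimator $r_T$ and the estimator of Lemma 5.3, we therefore get
$$2\,\mathrm{Ent}(r^*\mid w,\mathbf y)\le(K-1)\log\frac vT+C,\qquad 2\,\mathrm{Ent}(h\mid w,r^*,\mathbf y)\le-\log\log T+C.$$
Hence $2\mathcal I\ge\mathcal L(T)-(K-1)\log v-C$. The first claim follows from (1), because $v/2-(K-1)\log v$ is bounded below.

Suppose that $R_T/\kappa-\mathcal L(T)\to-\infty$ on a set of positive measure. By Egorov's theorem, the divergence is uniform on a compact interior subset of positive measure. The uniform prior on that subset contradicts the first claim. □

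## 3 An Algorithm that Meets the Bound

For a slope estimate $\alpha\in(0,2)^K$, the *greedy rule* plays the shot minimizing $\alpha_iN_i$, breaking ties by index. This is Adams's apportionment method (see Balinski and Young, 1982). It aims at the rate vector $x(\alpha)$ with coordinates proportional to $1/\alpha_i$.

Call the counts $N$ *balanced* for $\alpha$ if
$$\max_i\alpha_i(N_i-1)\le\min_i\alpha_iN_i.$$
The zero vector is balanced, and greedy plays preserve balance. If $u$ is the minimum on the right, then $u/\alpha_i\le N_i\le u/\alpha_i+1$. Summing over $i$ shows that balanced counts with total $t$ satisfy
$$|N_i-t\,x_i(\alpha)|\le K.\tag{2}$$

Let $\phi_t$ have $r_{t-1,I_t}$ in coordinate $I_t$ and zeros elsewhere, so that $p_t=s-a\cdot\phi_t$. Set
$$n_k=k^6,\qquad L_k=n_k-n_{k-1},\qquad P(\alpha)=\sum_i\big(e^{1/\alpha_i}+e^{1/(2-\alpha_i)}\big).$$
The algorithm starts with $\alpha_1=(1,\dots,1)$. Stage $k=1,2,\dots$ has three steps.

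1. **Steer.** Play greedily for $\alpha_k$ until the counts are balanced for $\alpha_k$.
2. **Record.** Make $L_k$ further greedy plays. Call this set of plays $U_k$.
3. **Fit.** Set
$$\alpha_{k+1}=\mathop{\rm argmin}_{\alpha\in(0,2)^K}\Big\{P(\alpha)+\sum_{j\le k}\ \min_{s_j\in\mathbb R}\sum_{t\in U_j}(y_t-s_j+\alpha\cdot\phi_t)^2\Big\}.$$

This is a penalized, staged relative of the greedy player proposed by Kilian, Lang and Pearlmutter. We do not analyze their exact version.

Write $x_k=x(\alpha_k)$ and $\delta_k=|x_k-r^*|$. The fitted model predicts essentially equal payoffs throughout $U_k$. Any real difference between the payoffs is therefore a prediction error, and cumulative squared prediction error is controlled by the log-determinant of the design matrix. In $K-1$ directions that matrix grows at most linearly. In the direction of $a$, its size is comparable to the cumulative error itself, which is logarithmic. This accounts for both terms of $\mathcal L(T)$ (Lemmas 5.4 and 5.5).

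Two difficulties remain. First, the regret contains a terminal term $TQ(r_T)/2$, which must have bounded expectation. Lemmas 5.6 and 5.7 prove this by showing that the greedy player's own fluctuations supply enough information. Second, cumulative rates move slowly, and Lemma 5.8 bounds the cost of steering them. Together these give our main result.

**Theorem 3.1** *Against every opponent with $0<a_i\le s\le1$, and for every $T\ge3$, the algorithm above has*
$$R_T\ \le\ \kappa\big((K-1)\log T+\log\log T\big)+C,$$
*where $C$ depends only on $K$ and a lower bound on $\min_i a_i$. In particular, in the lob-pass game,*
$$R_T\ \le\ \frac{w(1-w)}2\Big(\frac1{a_1}+\frac1{a_2}\Big)(\log T+\log\log T)+C.$$

**Proof.** We use the variables $S_k,W,\Omega$ defined in the appendix; $W$ and $\Omega$ have finite moments of all orders. In a statement about stage $j$, the symbol $\lesssim$ means an inequality up to a deterministic factor $C(\log(j+1))^C$.

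Choose $k$ with $n_{k-1}<T\le n_k$. Stage $k$ ends at a time $t_k\ge n_k\ge T$. By Lemma 5.8, stage $j\ge2$ has $\lesssim\Omega j^3$ steering plays, and $|e_t|\lesssim\Omega j^{-3}$ throughout the stage. On its recorded plays, (2) gives $Q(r_t)\le Q(x_j)+C(\delta_jj^{-6}+j^{-12})$. Summing over stages and applying Lemma 5.4,
$$\sum_{t\le T}\Big(Q(r_t)+\frac{C|e_t|}t\Big)\le\sum_{j\le k}L_jQ(x_j)+C\Omega^3\le\frac{S_k}h+CW^{3/2}+C\Omega^3.$$
By Lemma 5.5 and $n_k\le64T$, the expectation is at most $2\kappa\mathcal L(T)+C$.

By Lemma 5.1 it remains to show $T\,\mathbb EQ(r_T)\le C$. We may take $k$ large. The event $\Omega>\sqrt k$ has probability at most $Ck^{-6}$, so it contributes at most $C$. Outside this event, Lemma 5.8 gives $t_{k-2}\le n_{k-1}<T$, so play $T$ belongs to stage $k-1$ or $k$. Also $\delta_{k-1}$ and $\delta_k$ are then small, so the coordinates of $x_{k-1}$ and $x_k$ are at least $c$. Inequality (13) now gives
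$$|e_T|\le C(\delta_{k-2}+\delta_{k-1}+\delta_k+k^{-6}),$$
and Lemma 5.7 finishes the proof. □

Since $S_k\le C(W+\log k)$, the proof also bounds $\Gamma_T$ by $C\log T$ plus a nonnegative variable of bounded mean. It therefore includes the high-probability guarantee of Kilian, Lang and Pearlmutter.

## 4 A Note on Nearly Flat Opponents

The algorithm needs no bound on the slopes, but $\kappa$ and the additive constant in Theorem 3.1 can become large as a slope tends to zero. Some deterioration is unavoidable. A different player attains the optimal worst-case order.

**Proposition 4.1** *For $K=2$, the minimax regret over all opponents with $0\le a_i\le s\le1$ is $\Theta(\sqrt T)$.*

**Proof.** If some $a_i=0$, take $h=0$ and let $r^*$ be concentrated on that shot. For every rate vector $r$,
$$\sum_i r_i^*(s-a_ir_i)=w.$$
The anytime version of Exp3 has pseudo-regret at most $2\sqrt{TK\log K}$ relative to each fixed arm, even when the gains in $[0,1]$ depend on its past actions (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1). Averaging this guarantee with weights $r^*$ shows that its expected score is at least $wT-C\sqrt T$. Identity (3) below, with $2\Phi_t\ge ht^2-t$, shows that no player's expected score exceeds $wT+C\log(T+1)$. These constants are absolute.

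For the lower bound, take $s=1/2$ and $a=(\varepsilon,2\varepsilon)$ or $(2\varepsilon,\varepsilon)$, with $\varepsilon=c/\sqrt T$. The two laws of play have Kullback–Leibler divergence at most $CT\varepsilon^2$, and $r_1^*$ is $2/3$ or $1/3$. For small $c$, Pinsker's inequality shows that under one of them $|r_{T,1}-r_1^*|\ge1/6$ with probability at least $1/4$. For a fixed shot sequence, $\Gamma_T$ scales linearly with $a$. Lemma 5.1 thus gives $2\Gamma_T\ge TQ(r_T)-C\varepsilon$, and $R_T=\Omega(\sqrt T)$. □

## 5 Appendix: Information and Least Squares

We first express regret through the rate errors, using the congestion potential of Rosenthal (1973).

**Lemma 5.1** *For every sequence of shots,*
$$TQ(r_T)+\sum_{t\le T}(1-t^{-1/2})Q(r_t)-C\ \le\ 2\Gamma_T\ \le\ TQ(r_T)+\sum_{t\le T}\Big(Q(r_t)+\frac{C|e_t|}t\Big)+C.$$
*The best expected score is $wT+\frac12(K-1)h\log T+O(1)$. The constants depend only on $K$ and a lower bound on $\min_i a_i$.*

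**Proof.** Let $\Phi_t=\sum_i a_i\binom{N_{t,i}}2$. Summation by parts gives
$$sT-\sum_{t\le T}p_t=\sum_{t=2}^T\frac{\Phi_t-\Phi_{t-1}}{t-1}=\frac{\Phi_T}T+\sum_{t=2}^T\frac{\Phi_t}{t(t-1)}.\tag{3}$$
Substituting $2\Phi_t=t^2(h+Q(r_t))-t(Kh+a\cdot e_t)$, we obtain
$$\sum_{t\le T}p_t=wT+\tfrac12(K-1)h\log T-\tfrac12\Delta_T+O(1),$$
where
$$\Delta_T=TQ(r_T)+\sum_{t=2}^T\frac{tQ(r_t)-a\cdot e_t}{t-1}.$$
Each summand lies between $(1-t^{-1/2})Q(r_t)-Ct^{-3/2}$ and $Q(r_t)+C|e_t|/t$. In particular $\Delta_T\ge-C$ always. The greedy rule for $\alpha=a$ has $|e_t|\le C/t$ by (2), and hence $\Delta_T\le C$. So $2\Gamma_T=\Delta_T+O(1)$. □

### Lemmas for the lower bound

Here the player is deterministic, the opponent is drawn from $\pi$, and constants depend only on $K$ and $\pi$. We keep the notation of Section 2. All success probabilities are bounded away from 0 and 1. Put $b_t=e_{t,I_{t+1}}/r^*_{I_{t+1}}$, so that
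$$p_{t+1}=w-hb_t,\qquad g_t=\frac{h^2}{\sigma^2}\sum_i\frac{e_{t,i}^2}{r_i^*}.$$

**Lemma 5.2** *For all $T\ge C$,*
$$2\mathcal I\le\mathbb E\Big[\sum_{t\le T}(1-t^{-1/2})g_t+\tfrac12Tg_T\Big]+C.$$

**Proof.** Let $4^J\le T<4^{J+1}$. Put $T_0=1$ and $T_J=T$. For $0<j<J$, let $T_j$ minimize $\mathbb Eg_t$ over $4^j\le t<2\cdot4^j$. Block $j$ consists of the plays $t+1$ with $T_{j-1}\le t<T_j$. Let $G_j$ be the sum of $g_t$ over these $t$. The choice of endpoints gives
$$T_j\,\mathbb Eg_{T_j}\le2\,\mathbb E(G_j+G_{j+1})\qquad(0<j<J).\tag{4}$$
While discussing block $j$, write $m=4^j$. The block has between $m/2$ and $4m$ plays, and its times lie in $[m/4,4m]$.

For any law $\tilde P_w$ of $\mathbf y$ that depends only on $w$, we have $\mathcal I\le\mathbb E\log(P_\theta(\mathbf y)/\tilde P_w(\mathbf y))$. We define $\tilde P_w$ block by block, conditionally on the past. With weight $1-1/m$, it uses independent Bernoulli$(w)$ outcomes. With weight $1/m$, it uses the uniform mixture of the opponents in a $1/m$-net of the support of $\pi$.

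The net can be chosen with at most $Cm^{K+1}$ points, and one of them has block log-likelihood within $C$ of the true one. Hence
$$\mathcal I\le C+\sum_j\mathbb E\min(\Lambda_j,C_1j),$$
where $\Lambda_j$ is the block's log-likelihood ratio of $P_\theta$ to Bernoulli$(w)$ outcomes. Write $\Lambda_j=\sum_t\mathrm{kl}(p_{t+1},w)+Z_j$. Then $Z_j$ is a sum of martingale differences bounded by $C|e_t|$. Thus $\mathbb EZ_j=0$, and Hoeffding's lemma gives
$$\mathbb E\exp(-\lambda Z_j-C_2\lambda^2G_j)\le1\qquad\text{for all }\lambda.$$
Call the block *good* if $G_j\le m^{1/8}$, and *bad* otherwise. We bound $\min(\Lambda_j,C_1j)-Z_j$ in each case.

*Good blocks.* Let $\rho=\max_{T_{j-1}\le t\le T_j}|e_t|$. Since $e_t$ moves by at most $8/m$ per play, $G_j\ge c\rho^2\lfloor\rho m/16\rfloor$. Hence $\rho\le Cm^{-1/4}$. By Taylor's theorem,
$$2\,\mathrm{kl}(p_{t+1},w)=g_t+\frac{h^2}{\sigma^2}\sum_i\frac{(\mathbf 1\{I_{t+1}=i\}-r_i^*)\,e_{t,i}^2}{(r_i^*)^2}+O(\rho g_t).$$
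Fix $i$ and put $f_t=te_{t,i}$. Then $f_{t+1}-f_t=\mathbf 1\{I_{t+1}=i\}-r_i^*$, and
$$(f_{t+1}-f_t)\,e_{t,i}^2=\frac{f_{t+1}^3-f_t^3}{3t^2}+O\Big(\frac{|f_t|+1}{t^2}\Big).$$
Summing by parts over the block leaves the two endpoint values of $te_{t,i}^3/3$ and an error $O(\sum_t|e_{t+1}|^3+\rho+1/m)$. On a good block, therefore,
$$2(\Lambda_j-Z_j)\le G_j+Cm^{-1/4}\big(1+G_j+T_{j-1}g_{T_{j-1}}+T_jg_{T_j}\big).$$

*Bad blocks.* Take $\lambda=1/(8C_2)$ and use $x\le e^{\lambda x}/\lambda$. On a bad block,
$$C_1j-Z_j-\frac{G_j}4\le\lambda^{-1}e^{\lambda(C_1j-m^{1/8}/8)}\,e^{-\lambda Z_j-\lambda G_j/8}.$$
The expectations of the right side have a bounded sum over $j$.

Put $\bar G_j=\mathbb E[G_j\mathbf 1\{\text{block }j\text{ is bad}\}]$. Combine the two cases with (4), and use $t^{-1/2}\le Cm^{-1/4}$ within block $j$. This gives
$$2\mathcal I\le\mathbb E\sum_{t\le T}(1-t^{-1/2})g_t+\sum_j\Big(C4^{-j/4}\,\mathbb EG_j-\frac{\bar G_j}2\Big)+CT^{-1/4}\,T\,\mathbb Eg_T+C.$$
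Now $\mathbb EG_j\le4^{j/8}+\bar G_j$ and $\bar G_j\le C4^j$. The coefficient $C4^{-j/4}-\frac12$ is positive for only boundedly many $j$, so the sum over $j$ is at most $C$. Finally, $CT^{-1/4}\le\frac12$ for large $T$. □

**Lemma 5.3** *If $\mathbb E|e_T|^2\le C(\log T)/T$, then some function $\hat h$ of $(w,r^*,\mathbf y)$ satisfies $\mathbb E(\hat h-h)^2\le C/\log T$.*

**Proof.** Let $B=\sum_{t=0}^{T-1}b_t^2$, and let $\Lambda$ be the log-likelihood ratio of all $T$ outcomes to Bernoulli$(w)$ outcomes. Each factor of $e^\Lambda$ has conditional mean $1+h^2b_t^2/\sigma^2$, so $\mathbb Ee^{\Lambda-C_3B}\le1$. Markov's inequality gives
$$\Pr\big(\Lambda>C_3B+\tfrac1{16}\log T\big)\le T^{-1/16},\qquad \Pr\big(|e_T|>T^{-1/4}\big)\le CT^{-1/2}\log T.$$
Under Bernoulli$(w)$ outcomes, the law of $r_T$ depends only on $w$. Changing measure and using the bounded prior density,
$$\Pr\big(|e_T|\le T^{-1/4},\ \Lambda\le\tfrac18\log T\big)\le T^{1/8}\cdot CT^{-1/4}.$$
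Therefore $B\ge\ell:=(\log T)/(16C_3)$, except with probability $CT^{-1/16}$.

We now stop at a fixed amount of information, as in Lai and Siegmund (1983). At the first index where $\sum b_t^2\ge\ell$, set
$$\hat h=-\frac{\sum b_t(y_{t+1}-w)}{\sum b_t^2}.$$
If this does not happen within $T$ plays, set $\hat h=0$. The stopped martingale $\sum b_t(y_{t+1}-p_{t+1})$ has second moment at most $\ell+C$. So the mean squared error is at most $(\ell+C)/\ell^2+CT^{-1/16}$. □

### Lemmas for the algorithm

The opponent is now fixed, and constants depend only on $K$ and a lower bound on $\min_i a_i$. These also bound $\sigma^2$ below, since $w\ge h$ and $1-w\ge h$. Constants $C_p$ may also depend on $p$.

Let $\mathbb E_{k-1}$ denote expectation given the history before stage $k$. That history determines all shots of the stage, and the stage's outcomes are conditionally independent. For $t\in U_k$, let $\psi_t$ be $\phi_t$ minus its average over $U_k$. Define
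$$H_k=\sum_{t\in U_k}\psi_t\psi_t^\top,\qquad \xi_k=\sum_{t\in U_k}\psi_t(y_t-p_t),\qquad A_k=\mathrm{Id}+\sum_{j\le k}H_j,\qquad M_k=\sum_{j\le k}\xi_j,$$
$$d_k=\alpha_k-a,\qquad D_k=\|d_k\|_{H_k}^2,\qquad S_k=1+\sum_{j\le k}D_j.$$
We have $\operatorname{tr}H_k\le L_k$, and Hoeffding's lemma gives
$$\mathbb E_{k-1}e^{v\cdot\xi_k}\le e^{\|v\|_{H_k}^2/8}.\tag{5}$$

Up to a term independent of $\alpha$, the objective in the fitting step is
$$F_k(\alpha)=P(\alpha)+\|\alpha-a\|^2_{A_k-\mathrm{Id}}+2M_k\cdot(\alpha-a).$$
The penalty diverges at the boundary and has Hessian at least $2\,\mathrm{Id}$. So $\alpha_{k+1}$ is the unique stationary point of $F_k$, and
$$V_k:=P(a)-\min F_k\ \ge\ \|d_{k+1}\|_{A_k}^2.$$
Comparing the original objective with its value at $(1,\dots,1)$ gives $P(\alpha_{k+1})\le2eK+n_k$. Hence, on every sample path,
$$\alpha_{k,i}\ge\frac c{\log(k+1)},\qquad x_{k,i}\ge\frac c{\log(k+1)}.\tag{6}$$

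Next we relate $H_k$ to the rate errors. For a rate vector $x$, put
$$\mathcal V_x(v)=\min_{u\in\mathbb R}\sum_i x_i(v_ix_i-u)^2.$$
Then
$$\Big|\,\|v\|_{H_k}-\sqrt{L_k\mathcal V_{x_k}(v)}\,\Big|\le Ck^{-2}|v|.\tag{7}$$
To see this, note that $\|v\|_{H_k}$ is the norm of the vector $(v\cdot\phi_t)_{t\in U_k}$ after centering. By (2), replacing $r_{t-1}$ by $x_k$ changes this norm by at most $C|v|\sqrt{L_k}/n_{k-1}$. By (2) and (6), shot $i$ has frequency $x_{k,i}(1+O(\log k/L_k))$ in $U_k$. Replacing these frequencies by $x_k$ changes the norm by at most $C|v|\log k/\sqrt{L_k}$. This proves (7) for large $k$, and the constant absorbs the remaining $k$.

For $\beta\in(0,2)^K$, we have
$$\min_u\sum_i\frac{(\beta_ix_i-u)^2}{\beta_i}=\sum_i\beta_i(x_i-x_i(\beta))^2=:Q_\beta(x).$$
Consequently,
$$\min_i(\beta_ix_i)\,Q_\beta(x)\le\mathcal V_x(\beta)\le\max_i(\beta_ix_i)\,Q_\beta(x).\tag{8}$$

Since $\alpha_{k,i}x_{k,i}$ does not depend on $i$, we have $\mathcal V_{x_k}(d_k)=\mathcal V_{x_k}(a)$. Thus both $\sqrt{D_k}$ and $\|a\|_{H_k}$ lie within $Ck^{-2}$ of $\sqrt{L_k\mathcal V_{x_k}(a)}$, and so
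$$cS_k\le\|a\|_{A_k}^2\le CS_k.\tag{9}$$
Finally, the quadratic form $\mathcal V_{r^*}$ vanishes only on multiples of $a$. By (7) and continuity,
$$\|v\|_{H_k}^2\ge cL_k|v|^2\qquad\text{if }v\perp a,\ k\ge C\text{ and }\delta_k\le c.\tag{10}$$

The next proof begins with the log-determinant argument for sequential least squares (Lai and Wei, 1982; Azoury and Warmuth, 2001).

**Lemma 5.4** *There is a random variable $W\ge1$ with $\Pr(W>1+u)\le e^{-u}$ such that, for all $k\ge1$,*
$$V_k+S_k\le C(W+\log k),\qquad \delta_k\lesssim\sqrt W\,k^{-3},\qquad \sum_{j\ge1}|D_j-hL_jQ(x_j)|\le CW^{3/2}.$$

**Proof.** Strong convexity gives $F_{k-1}(\alpha_k+v)\ge\min F_{k-1}+\|v\|_{A_{k-1}}^2$. Adding the terms from stage $k$ and minimizing over all $v\in\mathbb R^K$,
$$\min F_k\ge\min F_{k-1}+D_k+2\xi_k\cdot d_k-\|H_kd_k+\xi_k\|_{A_k^{-1}}^2.$$
Equivalently,
$$V_k+q_k\le V_{k-1}+X_k,\tag{11}$$
where
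$$q_k=D_k-\|H_kd_k\|^2_{A_k^{-1}},\qquad u_k=d_k-A_k^{-1}H_kd_k,\qquad X_k=-2\xi_k\cdot u_k+\|\xi_k\|^2_{A_k^{-1}}.$$

The matrix $B_k=H_k^{1/2}A_k^{-1}H_k^{1/2}$ has eigenvalues in $[0,1)$. Let $\gamma_k$ be its trace. With $z=H_k^{1/2}d_k$, we have $q_k=z^\top(\mathrm{Id}-B_k)z$ and $H_k^{1/2}u_k=(\mathrm{Id}-B_k)z$. Also $\det(\mathrm{Id}-B_k)=\det A_{k-1}/\det A_k$. Therefore
$$\|u_k\|_{H_k}^2\le q_k,\qquad D_k\le q_k+\gamma_kD_k,\qquad \sum_{j\le k}\gamma_j\le\log\det A_k\le C\log(k+1).$$
Summing over dyadic ranges, the last bound implies $\sum_j\gamma_jj^{-1/2}\log(j+1)\le C$.

By (5), $\mathbb E_{k-1}e^{-2\xi_k\cdot u_k}\le e^{q_k/2}$. Writing $e^{|x|^2}=\mathbb Ee^{\sqrt2\,g\cdot x}$ for a standard Gaussian vector $g$, and applying (5) again, gives
$$\mathbb E_{k-1}\exp\|\xi_k\|^2_{A_k^{-1}}\le\det(\mathrm{Id}-B_k/2)^{-1/2}\le e^{\gamma_k/2}.$$
By Cauchy–Schwarz, $\exp\sum_{j\le k}\big(X_j/2-(q_j+\gamma_j)/4\big)$ is a supermartingale. Let $W$ be one plus the logarithm of its supremum over $k\ge0$. Ville's inequality gives the tail bound, and summing (11) gives
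$$V_k+\tfrac12\sum_{j\le k}q_j\le C(W+\log k).$$

It remains to control $\sum_j\gamma_jD_j$. By (6)–(9),
$$n_k\delta_{k+1}^2\le2\sum_{j\le k}L_j\big(|x_j-x_{k+1}|^2+|x_j-r^*|^2\big)\lesssim\|\alpha_{k+1}\|_{A_k}^2+\|a\|_{A_k}^2+1\le C(V_k+S_k).$$
Since $D_j\le CL_j\delta_j^2+Cj^{-4}$, it follows that
$$D_j\le Cj^{-1/2}(V_{j-1}+S_{j-1}).\tag{12}$$
Hence $S_k\le C(W+\log k)+C\sum_{j\le k}\gamma_jj^{-1/2}S_{j-1}$. The coefficients have a deterministically bounded sum, so the discrete Gronwall inequality proves the first claim. The second follows from the bound on $n_k\delta_{k+1}^2$.

For the third, (8) gives $\mathcal V_{x_j}(a)=(h+O(\delta_j))Q(x_j)$. By (7),
$$|D_j-hL_jQ(x_j)|\le C\big(L_j\delta_j^3+j^{-2}\sqrt{L_j}\,\delta_j+j^{-4}\big)\lesssim W^{3/2}j^{-5/2},$$
which is summable. □

**Lemma 5.5** *For $k\ge2$, $\ \mathbb ES_k\le\sigma^2\mathcal L(n_k)+C$.*

**Proof.** By (12) and Lemma 5.4, $\sum_j\gamma_jD_j\le CW$. Summing (11) and using $V_k\ge0$ therefore gives $S_k\le CW+\sum_{j\le k}X_j$.

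On $U_j$ we have $p_t(1-p_t)\le\sigma^2+C(\delta_j+j^{-6})$, so
$$\mathbb E_{j-1}X_j\le\gamma_j\big(\sigma^2+C\delta_j+Cj^{-6}\big).$$
By Lemma 5.4 the error terms have bounded expected sum. Thus $\mathbb ES_k\le\sigma^2\,\mathbb E\log\det A_k+C$.

Apply Hadamard's inequality in an orthonormal basis containing $a/|a|$. With (9), it gives
$$\det A_k\le CS_k(1+n_k)^{K-1}\le C(W+\log k)\,n_k^{K-1}.$$
Taking logarithms and expectations proves the claim. □

So far we have only needed $S_k$ to be small. For the terminal term we also need it to be large, because it measures the information about the scale of $a$.

**Lemma 5.6** *There is $c>0$ such that $\Pr(S_k<c\log k)\le C_p(\log k)^{-p}$ for every $p\ge1$ and $k\ge2$.*

**Proof.** We may take $k$ large. We bound $\sum_{j<k}|M_j|/j^4$ from both sides.

For the upper bound, write $\alpha=\alpha_{j+1}$. Stationarity of $F_j$ at $\alpha$ gives
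$$M_j=-\tfrac12\nabla P(\alpha)-\sum_{l\le j}H_l(\alpha-a),\qquad V_j\ge P(a)-P(\alpha)-\nabla P(\alpha)\cdot(a-\alpha).$$
For a unit vector $v$ and $\eta=\frac12\min_i a_i$, convexity of $P$ then yields
$$\eta\,\nabla P(\alpha)\cdot v\le P(a+\eta v)-P(a)+V_j.$$
So $|\nabla P(\alpha)|\le C(W+\log j)$. Using $|H_lv|\le\sqrt{L_l}\,\|v\|_{H_l}$ with (7) and (8), we get
$$|M_j|\le C(W+\log j)+C\sum_{l\le j}\big(L_l(\delta_l+\delta_{j+1})+\sqrt l\,\big).$$
Summing and applying Cauchy–Schwarz,
$$\sum_{j<k}\frac{|M_j|}{j^4}\le CW+C\sum_{j\le k}j^2\delta_j\le CW+C\Big(\log k\sum_{j\le k}L_j\delta_j^2\Big)^{1/2}.$$

For the lower bound, fix a unit vector $v\perp a$. Put $z_0=0$ and $z_j=v\cdot M_j/j^3$. Then
$$z_j=(1-1/j)^3z_{j-1}+\zeta_j,\qquad \zeta_j=v\cdot\xi_j/j^3.$$
By (5), $\zeta_j$ is conditionally centered and sub-Gaussian with variance proxy $C/j$. Let $\tau_j=\mathbb E_{j-1}\zeta_j^2$. Taylor's theorem and $1-\cos z\le|z|$ give
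$$\mathbb E_{j-1}\cos z_j\le\cos z_{j-1}-\frac{\tau_j}2+\frac{C|z_{j-1}|}j+Cj^{-3/2}.$$
Hence
$$\frac12\sum_{j\le k}\tau_j\le C+C\sum_{j<k}\frac{|M_j|}{j^4}+Y_k,\qquad Y_k=\sum_{j\le k}(\cos z_j-\mathbb E_{j-1}\cos z_j).$$
The $j$th increment of the martingale $Y_k$ has $L^p$ norm at most $C_pj^{-1/2}$. By Burkholder's inequality, $Y_k$ has $L^p$ norm at most $C_p\sqrt{\log k}$ for every $p$. So, except with probability $C_p(\log k)^{-p}$,
$$W\le\sqrt{\log k}\qquad\text{and}\qquad|Y_k|\le(\log k)^{3/4}.$$

On this event, Lemma 5.4 makes $\delta_j$ uniformly small for $\sqrt k\le j\le k$. For these $j$, the outcome variances on $U_j$ are at least $\sigma^2/2$, so (10) gives $\tau_j\ge c/j$. Thus $\sum_{j<k}|M_j|/j^4\ge c\log k$.

Comparing the two bounds gives $\sum_{j\le k}L_j\delta_j^2\ge c\log k$. The last claim of Lemma 5.4 then gives $S_k\ge c\log k$. □

**Lemma 5.7** *For all $k\ge1$, $\ n_k\,\mathbb E\delta_{k+1}^2\le C$.*

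**Proof.** Take $k$ large, and put
$$k'=\lfloor\sqrt k\rfloor,\qquad Z=1+\frac{(a\cdot M_k)^2}{\log k}+\frac{|M_k|^2}{n_k}.$$
View $M_k$ as a martingale indexed by the recorded plays. Each coordinate has quadratic variation at most $n_k$, and that of $a\cdot M_k$ is at most $\|a\|_{A_k}^2\le C(W+\log k)$. By Burkholder's inequality, every moment of $Z$ is bounded uniformly in $k$. Together with Lemma 5.6, this shows that the event
$$E=\big\{W\le\sqrt{\log k},\ \ Z\le\sqrt{\log k},\ \ S_{k'}\ge c\log k\big\}$$
has $\Pr(E^c)\le C_p(\log k)^{-p}$ for every $p$. Since $n_k\delta_{k+1}^2\lesssim W$, Cauchy–Schwarz with large $p$ shows that $E^c$ contributes at most $C$.

Now work on $E$. Write $d=d_{k+1}=\mu a+d^\perp$ with $d^\perp\perp a$. Applying (10) to the stages $k/2\le j\le k$, and then (9),
$$\sqrt{n_k}\,|d^\perp|\le C\|d^\perp\|_{A_k}\le C\|d\|_{A_k}+C|\mu|\sqrt{\log k}.$$
Applying (9) at $k'$,
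$$|\mu|\sqrt{\log k}\le C\|\mu a\|_{A_{k'}}\le C\|d\|_{A_k}+C\sqrt{n_{k'}}\,|d^\perp|.$$
Because $n_{k'}/n_k\to0$, these combine to give
$$\chi^2:=\mu^2\log k+n_k|d^\perp|^2\le C\|d\|_{A_k}^2.$$
On the other hand, $F_k(\alpha_{k+1})\le P(a)$ implies
$$\|d\|_{A_k}^2\le C-2M_k\cdot d\le C+2\chi\sqrt Z.$$
Hence $\chi^2\le CZ$, and in particular $\mu$ and $d^\perp$ are small on $E$. The map $x(\cdot)$ is smooth near $a$ and invariant under scaling, so $\delta_{k+1}\le C|d^\perp|$. Thus $n_k\delta_{k+1}^2\le CZ$ on $E$. □

**Lemma 5.8** *Let stage $k$ have $\nu_k$ steering plays and end at time $t_k$. For $k\ge2$, every play $t$ of stage $k$ satisfies*
$$|e_t|\le C\,\frac{\delta_{k-1}+\delta_k+k^{-6}}{\min_i x_{k,i}}.\tag{13}$$
*Moreover, for $\Omega=e^{C\sqrt W}$, which has moments $\mathbb E\Omega^p\le C_p$,*
$$\nu_k\lesssim\Omega k^3,\qquad 0\le t_k-n_k\lesssim\Omega k^4,\qquad |e_t|\lesssim\Omega k^{-3}\ \text{ throughout stage }k.$$

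**Proof.** Let $u=\max_i\alpha_{k,i}N_i$ at the start of the stage. A greedy play from unbalanced counts does not increase $\max_i\alpha_{k,i}(N_i-1)$. Thus $N_i\le u/\alpha_{k,i}+1$ throughout steering. Summing over $i$, steering ends by time $\max_i(N_{t_{k-1},i}/x_{k,i})+K$. Applying (2) at the end of the previous stage,
$$\nu_k\le\frac{t_{k-1}(\delta_{k-1}+\delta_k)+2K}{\min_i x_{k,i}}.\tag{14}$$
During steering, $|r_t-x_{k-1}|\le C(\nu_k+1)/t_{k-1}$. Afterwards, $|r_t-x_k|\le C/t_{k-1}$. Since $t_{k-1}\ge n_{k-1}$, this proves (13).

By (6), (14) and Lemma 5.4,
$$t_k\le(1+C\sqrt W\,k^{-2})\,t_{k-1}+L_k+C\log(k+1),$$
so $t_k\le Ce^{C\sqrt W}n_k$. Substituting into (14), and enlarging the constant in $\Omega$, bounds $\nu_k$. The other two bounds follow from $t_k-n_k=\sum_{j\le k}\nu_j$ and from (13). The moment bound follows from the exponential tail of $W$. □
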